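\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Ep}{E_\text{rev}^+}
\newcommand{\Em}{E_\text{rev}^-}
\newcommand{\Dt}{\Delta_\tau}

\title{Spike-Time Discretization as Averaging: A Short Proof of the Error Bound
for Neurons with Reversal Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog in-memory computing circuits can be modeled as neurons with reversal potentials, but such neurons are expensive to train.
Differentiable spike-time discretization (DSTD) lowers the cost by moving the input spikes onto a grid of width $\Dt$.
Sakemi et al.\ showed that the resulting error in the membrane potential is $\mathcal{O}(\Dt^2|E_\text{rev}^\pm|^{-1})$.
However, their proof needs three lemmas and a separate limit calculation for each of the two factors.
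This paper obtains both factors from one elementary estimate, using only the fact that DSTD replaces the coefficients of a linear equation by their means over each time step.
The bound is explicit and holds for every grid, with any number of spikes per step and with unequal reversal potentials.
A second short argument, which the first does not use, determines the optimal constant.
\end{abstract}

\section{Introduction}

In charge-domain in-memory computing (IMC), synaptic currents are collected on a capacitor, and these currents depend on the capacitor voltage.
Sakemi et al.\ \cite{Sakemi2024} described this dependence by a nonleaky neuron with reversal potentials $\Ep>0>\Em$.
The membrane potential $v(t)$ then obeys a linear ordinary differential equation (ODE) whose coefficients jump at every input spike.
Solving the ODE from spike to spike is costly when the inputs are numerous.

Differentiable spike-time discretization (DSTD), introduced in the same work, shares each spike between the two neighboring points of a time grid of width $\Dt$.
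This produces an approximate potential $\hat v(t)$.
The main theorem of Ref.~\cite{Sakemi2024} states that, for a neuron receiving finitely many spikes in $[0,1]$,
\begin{align}
|v(1)-\hat v(1)|=\mathcal{O}\left(\Dt^2|E_\text{rev}^\pm|^{-1}\right). \label{eq:order}
\end{align}

The original proof \cite[Appendix B]{Sakemi2024} writes $v(1)$ as a sum over spike intervals and $\hat v(1)$ as a sum over grid intervals, and then converts one sum into the other.
L'H\^opital's rule is applied to the remainders, first as $\Dt\to0$ and again as $|E_\text{rev}^\pm|\to\infty$.
The calculation is carried out for a uniform grid with at most one spike per step, and its second part takes $\Ep=-\Em$.

In this study, we keep both potentials as integrals and compare them on each time step.
This proves Eq.~(\ref{eq:order}), together with its more general form for linear ODEs with piecewise constant coefficients, in a few lines and without these restrictions.
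No result of Ref.~\cite{Sakemi2024} is assumed.

\section{Results}

Consider a neuron that receives $n$ spikes with weights $w_1,\dots,w_n$, and put
\begin{align}
W^+=\sum_{w_j\ge0}w_j,\quad W^-=\sum_{w_j<0}|w_j|,\quad W=W^++W^-,\quad E=\min\left\{\Ep,|\Em|\right\}. \label{eq:notation}
\end{align}
Its potential satisfies $\dot v=-fv+g$, where $f$ and $g$ are piecewise constant, $0\le f\le W/E$, and $|g|\le W$ (see the Methods section).

\subsection{Both error orders from one estimate}

The final potential is the integral of the input $g$ against a decay factor:
\begin{align}
v(1)=\int_0^1 g(t)Z(t)\,dt,\qquad Z(t)=e^{-\int_t^1 f(s)\,ds}.
\end{align}
DSTD replaces $f$ and $g$ by their means over each step.
It therefore preserves the total input of every step and the value of $Z$ at every grid point.
A step without a spike contributes no error.
In a step with a spike, an input of size at most $W\Dt$ is weighted by a factor that varies by at most $W\Dt/E$.
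Multiplying these two quantities and counting the steps gives
\begin{align}
|v(1)-\hat v(1)|\le nW^2\,\frac{\Dt^2}{E}. \label{eq:main}
\end{align}
The complete proof is in Appendix~\ref{ss:main}.

\subsection{The error requires both excitation and inhibition}

Equation~(\ref{eq:main}) already establishes Eq.~(\ref{eq:order}).
Like the estimate in Ref.~\cite{Sakemi2024}, it contains the number of spikes as a factor.
Averaging the excitatory and inhibitory inputs one after the other removes this factor:
\begin{align}
|v(1)-\hat v(1)|\le B,\qquad B:=\frac{W^+W^-}{8}\left(\frac1{\Ep}+\frac1{|\Em|}\right)\Dt^2. \label{eq:sharp}
\end{align}
In particular, DSTD gives the exact final potential when all weights have the same sign.
Appendix~\ref{ss:sharp} proves this supplementary result and shows that the constant $1/8$ cannot be lowered.

\section{Conclusion}

We derived the DSTD error bound by viewing the discretization as averaging.
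The proof needs no correspondence between spike indices and grid indices, no division by the coefficient $f$, and no passage to a limit.
Because it gives a single inequality, the orders in $\Dt$ and in $E_\text{rev}^\pm$ hold jointly.

The closest earlier work is Ref.~\cite{Sakemi2024}, which contains the only previous proof of Eq.~(\ref{eq:order}) that we know of.
Several of our ingredients have counterparts there.
The integral formula for $v$ appears in its Methods section, the coefficients in its Definition 3 are step means, and its Lemma 3 expresses in discrete notation the agreement of the two decay factors at grid points.
The simplification comes from leaving the integrals unevaluated and subtracting this common value of the decay factors.
DSTD was later extended to leaky neurons, with a kernel chosen to make the potential exact at the grid points \cite{Sakemi2026}.
That model has fixed time constants and no reversal potentials.

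Averaging of coefficients is also a classical tool in numerical analysis.
It amounts to keeping the first term of the Magnus expansion \cite{Magnus1954} on each step.
B\'atkai and Sikolya \cite{Batkai2011} analyzed the related midpoint method by variation of constants, for H\"older continuous coefficients.
It is likewise a standard device to gain a power of the step size by pairing a mean-zero error with a slowly varying weight.
Gains of this kind are familiar from coefficient approximation in Sturm--Liouville problems \cite{Pruess1973} and from piecewise constant approximation of controls \cite{Veliov2010}.
We claim no novelty for these tools.
The contribution of this study is the short proof that they give for DSTD, together with the optimal bound in Eq.~(\ref{eq:sharp}).

Like the original theorem, our bounds concern the potential of a neuron with given input spikes.
They do not address the error in the gradients used for training.

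\section{Methods}

\subsection{Neuron model with reversal potentials}

We use the model of Ref.~\cite{Sakemi2024}, omitting the layer and neuron indices.
Spikes with weights $w_j\in\mathbb{R}$ arrive at times $t_j\in[0,1]$, $j=1,\dots,n$, which need not be ordered or distinct.
Let $\beta_j=1/\Ep$ if $w_j\ge0$ and $\beta_j=1/\Em$ otherwise, so that $0\le\beta_jw_j\le|w_j|/E$.
With $\theta$ denoting the Heaviside function, the potential is the continuous solution of
\begin{align}
\dot v=-fv+g,\quad v(0)=0,\qquad
f(t)=\sum_{j=1}^n\beta_jw_j\theta(t-t_j),\quad g(t)=\sum_{j=1}^n w_j\theta(t-t_j). \label{eq:neuron}
\end{align}
For $t<0$, the functions $f$, $g$, and $v$ are all zero.

\subsection{Discretization of spike times}

Fix a grid $T_0<T_1<\dots<T_M=1$ with $T_0\le0$, whose steps $I_m=[T_m,T_{m+1})$ have length at most $\Dt$.
This covers the uniform grid, and also the offset grids of Ref.~\cite{Sakemi2024}, which start at $T_0=-t_\text{offset}$ and end with a shorter step.
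A spike at $t_j\in[T_k,T_{k+1}]$ is represented by the spike variables
\begin{align}
s_{jk}=\frac{T_{k+1}-t_j}{T_{k+1}-T_k},\qquad s_{j\,k+1}=1-s_{jk},\qquad s_{jm}=0\ \text{ for all other } m.
\end{align}
On $I_m$, DSTD replaces $\theta(t-t_j)$ in Eq.~(\ref{eq:neuron}) by $S_{jm}=s_{j0}+\dots+s_{jm}$.
The approximate potential $\hat v$ is the continuous solution of the resulting ODE with $\hat v(T_0)=0$.

\medskip\noindent
{\bf Theorem 1.}
{\it For all spike times, weights, reversal potentials $\Ep>0>\Em$, and grids as above,}
\begin{align*}
|v(1)-\hat v(1)|\le nW^2\,\frac{\Dt^2}{E},
\end{align*}
{\it with $W$ and $E$ as in Eq.~(\ref{eq:notation}). In particular, Eq.~(\ref{eq:order}) holds.}

\medskip\noindent
Appendix~\ref{ss:main} proves this theorem in a more general form.

\appendix

\section{Proofs}

Integrals without limits are taken over $[T_0,1]$, and $\|\cdot\|$ is the supremum norm on this interval.
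Solutions of ODEs are continuous and satisfy their equations except at finitely many times.

\subsection{Error order in the step size and the reversal potentials} \label{ss:main}

\noindent
{\bf Definition 1} (Exact and averaged ODEs).
For a piecewise constant function $h$, let $\hat h$ be the function that equals, on each step $I_m$, the mean of $h$ over $I_m$.
Let $f$ and $g$ be any real piecewise constant functions on $[T_0,1]$ whose jumps lie among $t_1,\dots,t_n$.
We denote by $x$ and $\hat x$ the solutions of
\begin{align*}
\dot x=-fx+g,\qquad \dot{\hat x}=-\hat f\hat x+\hat g,\qquad x(T_0)=\hat x(T_0)=0.
\end{align*}

\noindent
{\bf Lemma 1} (DSTD is averaging). For $f$ and $g$ in Eq.~(\ref{eq:neuron}), we have $v=x$ and $\hat v=\hat x$.

\medskip\noindent
{\bf Proof:}
The first identity holds because $v(T_0)=0$.
Let $t_j\in[T_k,T_{k+1}]$.
The mean of $\theta(t-t_j)$ over $I_m$ is $0$ for $m<k$, $s_{jk}$ for $m=k$, and $1$ for $m>k$.
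This is $S_{jm}$, so by linearity the DSTD coefficients are $\hat f$ and $\hat g$.
\hfill$\square$

\medskip\noindent
{\bf Theorem 2} (General form of Theorem 1).
In Definition 1, let $Z(t)=e^{-\int_t^1f}$ and $K=\|Z\|$. Then
\begin{align}
|x(1)-\hat x(1)|\le nK\,\|f\|\,\|g\|\,\Dt^2. \label{eq:general}
\end{align}

\noindent
{\bf Proof:}
Put $\hat Z(t)=e^{-\int_t^1\hat f}$.
Since $(xZ)'=gZ$ and $(\hat x\hat Z)'=\hat g\hat Z$,
\begin{align*}
x(1)-\hat x(1)=\int\big(gZ-\hat g\hat Z\big)\,dt.
\end{align*}
Averaging preserves the integral over each step, so $\hat Z=Z$ at all grid points.
Hence the integrand vanishes inside any step with no $t_j$ in its interior, because there $\hat f=f$ and $\hat g=g$.

At most $n$ steps remain.
Let $[a,b)$ be one of them, and put $z=Z(b)=\hat Z(b)$.
Since $\int_a^b g\,dt=\int_a^b\hat g\,dt$,
\begin{align*}
\int_a^b\big(gZ-\hat g\hat Z\big)\,dt=\int_a^b g\,(Z-z)\,dt-\int_a^b\hat g\,(\hat Z-z)\,dt.
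\end{align*}
We have $\|\hat f\|\le\|f\|$ and $\|\hat g\|\le\|g\|$, and also $\hat Z\le K$, because $\hat Z$ is monotone on each step and equals $Z$ at its ends.
From $Z'=fZ$ and $\hat Z'=\hat f\hat Z$, both $|Z(t)-z|$ and $|\hat Z(t)-z|$ are at most $K\|f\|(b-t)$.
Each integral on the right is therefore at most $K\|f\|\|g\|\Dt^2/2$ in absolute value.
Summing over the remaining steps gives Eq.~(\ref{eq:general}).
\hfill$\square$

\medskip\noindent
{\bf Proof of Theorem 1:}
In Eq.~(\ref{eq:neuron}) we have $f\ge0$, so $K=1$.
Moreover, $\|f\|\le W/E$ and $\|g\|\le W$.
Now apply Lemma 1 and Theorem 2.
\hfill$\square$

\medskip
{\bf Remark 1.}
Theorem 2 contains both formal statements in Appendix B of Ref.~\cite{Sakemi2024}.
Take $T_m=m/M$.
If a step $[a,a+\Dt)$ contains a single jump from $f_i$ to $f_{i+1}$, at time $a+r\Dt$, then the mean of $f$ is $rf_i+(1-r)f_{i+1}$, and likewise for $g$.
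These are the approximate coefficients defined there.
Since $K$ does not depend on the grid, Eq.~(\ref{eq:general}) gives the order $\mathcal{O}(\Dt^2)$ for coefficients of any sign.
Replacing $f$ by $\beta f$, with $\beta=|E_\text{rev}^\pm|^{-1}$, bounds the error by $ne^{\beta\|f\|}\|f\|\|g\|\,\beta\Dt^2$, which gives the order $\mathcal{O}(\beta)$ as $\beta\to0$.

\medskip
{\bf Remark 2.}
The neurons in a feedforward layer are not coupled to one another.
Theorem 1 thus applies to each component of the vector of their potentials.

\subsection{Optimal constant} \label{ss:sharp}

The proof of Theorem 1 is complete. This subsection proves the additional bound in Eq.~(\ref{eq:sharp}).

\medskip\noindent
{\bf Theorem 3.}
In the setting of Theorem 1, $|v(1)-\hat v(1)|\le B$.
Conversely, for any $W^\pm>0$, any $\Ep>0>\Em$, and the uniform grid on $[0,1]$ with $\Dt=1/M$, there is an input of two spikes for which
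\begin{align}
v(1)-\hat v(1)\ge e^{-\lambda\Dt}B,\qquad \lambda=\frac{W^+}{\Ep}+\frac{W^-}{|\Em|}. \label{eq:lower}
\end{align}

\noindent
{\bf Proof:}
Write $f=p+q$, where $p\ge0$ collects the terms of Eq.~(\ref{eq:neuron}) with $w_j\ge0$ and $q\ge0$ collects the others.
With $D=\Ep-\Em$,
\begin{align*}
g=\Ep p+\Em q=\Ep f-Dq=\Em f+Dp.
\end{align*}
Let $P,Q,\hat P,\hat Q$ be the integrals of $p,q,\hat p,\hat q$ over $[t,1]$.
Regard the final potential $\int gZ\,dt$ as a function $V(p,q)$.
Then
\begin{align*}
V(p,q)=c\Ep-D\int q\,e^{-P-Q}\,dt=c\Em+D\int p\,e^{-P-Q}\,dt,
\end{align*}
where $c=\int fZ\,dt=1-e^{-P(T_0)-Q(T_0)}$.
These formulas hold for any piecewise constant $p$ and $q$, and $c$ is unchanged if either function is averaged.
By Lemma 1, $v(1)=V(p,q)$ and $\hat v(1)=V(\hat p,\hat q)$.
The first and second formulas give, respectively,
\begin{align}
v(1)-V(\hat p,q)&=D\int q\,e^{-Q}\big(e^{-\hat P}-e^{-P}\big)\,dt, \label{eq:first}\\
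\hat v(1)-V(\hat p,q)&=D\int\hat p\,e^{-\hat P}\big(e^{-\hat Q}-e^{-Q}\big)\,dt. \label{eq:second}
\end{align}

The function $\hat P$ is the piecewise linear interpolant, at the grid points, of
\begin{align*}
P(t)=\sum_{w_j\ge0}\frac{w_j}{\Ep}\min\{1-t,\,1-t_j\}.
\end{align*}
If $t_j$ lies in the step with ends $a$ and $b$, then $\min\{1-t,1-t_j\}$ exceeds its interpolant by a triangular function supported on $[a,b]$, of area $(t_j-a)(b-t_j)/2\le\Dt^2/8$.
The same applies to $Q$. Hence $P\ge\hat P\ge0$, $Q\ge\hat Q\ge0$, and
\begin{align}
\int(P-\hat P)\,dt\le\frac{W^+\Dt^2}{8\Ep},\qquad \int(Q-\hat Q)\,dt\le\frac{W^-\Dt^2}{8|\Em|}. \label{eq:area}
\end{align}
We have $0\le e^{-\hat P}-e^{-P}\le P-\hat P$, and likewise for $Q$.
Also $0\le q\le W^-/|\Em|$ and $0\le\hat p\le W^+/\Ep$.
The quantities in Eqs.~(\ref{eq:first}) and (\ref{eq:second}) therefore both lie between $0$ and $DW^+W^-\Dt^2/(8\Ep|\Em|)=B$.
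Their difference $v(1)-\hat v(1)$ is thus at most $B$ in absolute value.

For the converse, take a spike of weight $-W^-$ at time $0$ and a spike of weight $W^+$ at time $1-\Dt/2$.
Then $\hat q=q=W^-/|\Em|$ on $[0,1]$, so Eq.~(\ref{eq:first}) is the whole error.
The function $P-\hat P$ is supported on the last step, where $P+Q\le\lambda\Dt$, and the first inequality in Eq.~(\ref{eq:area}) is an equality.
Inserting $e^{-\hat P}-e^{-P}\ge e^{-P}(P-\hat P)$ into Eq.~(\ref{eq:first}) gives Eq.~(\ref{eq:lower}).
\hfill$\square$

\medskip
{\bf Remark 3.}
The factor $e^{-\lambda\Dt}$ tends to $1$ as $\Dt\to0$ and as $E\to\infty$.
Thus neither the constant $1/8$ nor the exponents in Eq.~(\ref{eq:order}) can be improved uniformly over spike times.

\end{document}
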